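# NONCONVERGENCE AND UNIVERSALITY OF SOFTMAX EXTRAGRADIENT IN BILINEAR ZERO-SUM GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Extragradient solves every zero-sum matrix game when it is run on the simplex. Recent work shows that its continuous-time model also converges on softmax logits, if the game is symmetric, an interior equilibrium exists, and the players share their logits. We analyze the discrete algorithm in general games, with separate logits. Near the equilibrium, it follows an explicit Lotka–Volterra system. This has two consequences. The first is ***generic nonconvergence***: in almost every game whose equilibrium uses at least three actions per player, and for every small step size $\gamma$, some trajectory stays at distance $\Theta(\sqrt\gamma)$ from the equilibrium forever. For fully mixed games, $\sqrt\gamma$ is the exact order of the radius of convergence, and the threshold of three actions is sharp. The second is ***universality***: on open sets of fully mixed games and open sets of initializations, the iterates approximately follow any prescribed inward-pointing vector field on a ball, for all time. Convergence can also fail from the uniform initialization.

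## 1 INTRODUCTION

**Matrix Games in Logit Space.** The problem
$$\min_{x\in\Delta_{K_1}}\max_{y\in\Delta_{K_2}}x^\top Ay$$
is the standard example on which gradient descent–ascent fails and extragradient (EG) succeeds. On the simplices, EG converges in every such game (Korpelevich, 1976), as do optimistic methods (Wei et al., 2021; Orabona, 2026). Learning systems usually store logits and take Euclidean steps on those. The objective is then nonconvex–nonconcave, and these theorems no longer apply.

**Shared and Separate Logits.** Anonymous (2027) asked what unmodified EG does on softmax logits. They studied its high-resolution flow for skew-symmetric $A$, with one logit vector shared by both players. They proved that an interior equilibrium guarantees global convergence, and left open both nonsymmetric games and discrete time.

One would expect their theorem to extend. If the equilibrium is unique and interior, it is the only stationary point in logit space. The linearization there is an unconstrained bilinear game, so EG converges locally for every small step size.

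**Question and Results.** We ask:

> *Does softmax extragradient solve a typical zero-sum game from every initialization, and if not, what can it do instead?*

**Generic Nonconvergence (Section 3).** Near an interior equilibrium, the iterates are a superposition of rotating modes. We show that the energies of these modes obey a Lotka–Volterra system, and compute it in closed form (**Theorem 3.1**). In almost every game whose equilibrium uses at least three actions, this yields a nonconvergent trajectory for every small $\gamma$. Another trajectory starts within $O(\sqrt\gamma)$ of the equilibrium and is driven a constant distance away (**Theorem 3.2**). In the fully mixed case the radius of convergence is $\Theta(\sqrt\gamma)$, and most nearby initializations well outside this radius are expelled (**Theorem 3.3**). Fully mixed $2\times2$ games, in contrast, enjoy global convergence (**Proposition 3.4**).

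**Universality (Section 4).** The failure can be stable and arbitrarily complicated. Every inward-pointing vector field on a ball is emulated by softmax EG on an open set of games with a unique interior equilibrium (**Theorem 4.1**). For each small step size, there is also an open set of such games in which EG fails from zero logits (**Theorem 4.2**).

**Notation.** We write $\odot$ for the entrywise product, $|\cdot|$ for the Euclidean norm, $\mathrm D$ for the derivative, and $\Pi$ for the orthogonal projection onto $\mathbf 1^\perp$. Exponentials, logarithms and powers of vectors are entrywise. We denote by $\mathrm{LV}(B,r)$ the Lotka–Volterra system $\dot I=I\odot(BI-r)$ on the nonnegative orthant.

## 2 PROBLEM SETUP

**Softmax Extragradient.** Let $z=(\theta,\phi)$, $x=\mathrm{softmax}(\theta)$, $y=\mathrm{softmax}(\phi)$ and $J=x^\top Ay$. The saddle operator is
$$F(z)=(\nabla_\theta J,-\nabla_\phi J)=\big(x\odot(Ay-J\mathbf 1),\;-y\odot(A^\top x-J\mathbf 1)\big),$$
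and the algorithm is
$$z_{t+1}=T_\gamma(z_t):=z_t-\gamma F\big(z_t-\gamma F(z_t)\big).\tag{EG}$$
Each player's logit sum is conserved. Shifting a player's logits by a constant changes no policy, so we also regard $T_\gamma$ as a map on pairs of interior policies. Adding a constant to $A$ does not change $F$, so in computations we take the value of the game to be zero.

**Regular Games.** Suppose the equilibrium $(x^*,y^*)$ is unique, and put $\mathrm{dist}(z)=|(x,y)-(x^*,y^*)|$. The duality gap is polyhedral and vanishes only at the equilibrium, so it is comparable to $\mathrm{dist}$. Restrict $A,x^*,y^*$ to the supports and set
$$G=\mathrm{diag}(x^*)\,A\,\mathrm{diag}(y^*),\qquad\text{so that}\qquad G\mathbf 1=0,\quad G^\top\mathbf 1=0 .$$

**Definition 2.1.** *A game is **regular** if its equilibrium is unique, both supports have the same size $n$, every unused action is a strictly worse reply to the equilibrium, and $G$ has rank $d:=n-1$. It is **fully mixed** if, in addition, no action is unused.*

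Almost every game is regular (Appendix D.1). For such a game, take a singular value decomposition
$$G=\sum_{k=1}^d\omega_k\,\alpha_k\beta_k^\top,\qquad\omega_k>0 .$$
Both $(\alpha_k)$ and $(\beta_k)$ are orthonormal bases of $\mathbf 1^\perp\subset\mathbb R^n$. We call the game ***nonresonant*** if $\langle m,\omega\rangle\ne0$ for every integer vector $m$ with $0<\|m\|_1\le5$. On the supports, we use the centered offsets
$$a=\Pi(\theta-\log x^*),\qquad b=\Pi(\phi-\log y^*).$$

## 3 NONCONVERGENCE IN ALMOST EVERY GAME

### 3.1 A Lotka–Volterra Law for the Iterates

Define
$$p_k=\langle x^*,\alpha_k\rangle,\quad q_k=\langle y^*,\beta_k\rangle,\quad\alpha_{kij}=\langle\alpha_k,\alpha_i\odot\alpha_j\rangle,\quad\beta_{kij}=\langle\beta_k,\beta_i\odot\beta_j\rangle .$$
The ***interaction matrix*** of a nonresonant game is
$$\boxed{\;C_{kj}=\frac{2\omega_k\omega_j^2}{\omega_k^2-4\omega_j^2}\big(p_k\beta_{kjj}-q_k\alpha_{kjj}\big)\quad(k\ne j),\qquad C_{jj}=-\frac12\sum_{k\ne j}C_{kj}.\;}\tag{1}$$

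**Theorem 3.1** (Lotka–Volterra Reduction)**.** *Let $A$ be fully mixed and nonresonant. Near the equilibrium there are analytic coordinates $w\in\mathbb C^d$, independent of $\gamma$, with*
$$w_k=\langle a,\alpha_k\rangle+\mathrm i\langle b,\beta_k\rangle+O(|a|^2+|b|^2),$$
*in which the following holds. Put $I_k=|w_k|^2/2$ and $\mathcal E=\|C\||w|^3+|w|^4+\gamma|w|+\gamma^2$. For small $|w|$ and $\gamma$, one step of (EG) satisfies*
$$w_k^+=e^{\mathrm i\vartheta_k}\Big(1+\frac\gamma2\big[(CI)_k-\gamma\omega_k^2\big]\Big)w_k+O(\gamma|w|\mathcal E),\tag{2}$$
$$I^+=I+\gamma\,I\odot(CI-\gamma\omega^2)+O(\gamma|w|^2\mathcal E).\tag{3}$$
*The real phases $\vartheta_k$ are continuous in $w$, and the constants are locally uniform in $A$.*

Thus $I/\gamma$ follows $\mathrm{LV}(C,\omega^2)$ with time step $\gamma^2$. Extrapolation damps each mode at a rate proportional to $\gamma$. The curvature of softmax feeds or drains it at a rate that does not depend on $\gamma$.

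*Proof Sketch.* In coordinates built from $e^{-a}$ and $e^{-b}$, and after a change of time, each player's velocity depends only on the opponent's position. This makes the cubic normal form computable. It also makes the flow preserve volume, which explains the second identity in (1). The proof is in Appendix C. □

### 3.2 The Radius of Convergence

**Theorem 3.2** (Three Active Actions ⇒ Nonconvergence *a.e.*)**.** *Fix $K_1,K_2$. For Lebesgue-almost every $A\in\mathbb R^{K_1\times K_2}$ with equilibrium support size $n\ge3$, there are $c_1,c_2,\gamma_0>0$ such that for every $\gamma\in(0,\gamma_0]$:*

1. *some trajectory of (EG) satisfies $c_1\sqrt\gamma\le\mathrm{dist}(z_t)\le c_2\sqrt\gamma$ for all $t\ge0$;*
2. *some trajectory satisfies $\mathrm{dist}(z_0)\le c_2\sqrt\gamma$, and $\mathrm{dist}(z_t)\ge c_1$ at a time $t\le c_2\gamma^{-2}$.*

*Proof Sketch.* If some $C_{jj}$ is positive, mode $j$ can sustain itself against the damping. If all $C_{jj}$ are negative, then (1) makes every column sum positive, and the modes can sustain one another. In either case the Lotka–Volterra system has a nonzero rest point, which is hyperbolic for almost every game (**Lemma D.1**). A fixed-point argument produces an exact trajectory near it (**Lemma B.2**). See Appendix D.2. □

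For a $K\times K$ matrix of independent standard Gaussians, the support size is of order $K$ with probability tending to one (Jonasson, 2004). The theorem therefore applies to large random games with high probability.

**Theorem 3.3** (Sharp Radius and Expulsion)**.** *For almost every fully mixed game with $n\ge3$, the following hold.*

1. *There is $c>0$ such that, for all small $\gamma$, every trajectory with $\mathrm{dist}(z_0)\le c\sqrt\gamma$ converges at rate $e^{-c\gamma^2t}$. Hence the radius of convergence is $\Theta(\sqrt\gamma)$.*
2. *Fix any $R>1$ and draw the initial policy pair uniformly from $\{\mathrm{dist}\le\varrho\}$. The probability that the trajectory leaves $\{\mathrm{dist}\le R\varrho\}$ tends to one as $\varrho\to0$ and $\gamma/\varrho^2\to0$.*

**Proposition 3.4** (Two Actions)**.** *In a fully mixed $2\times2$ game there is $\gamma_0>0$ such that, for $\gamma\in(0,\gamma_0]$, (EG) converges to the equilibrium from every initialization.*

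The proofs are in Appendices D.3 and D.4. Up to a null set of fully mixed games, small-step softmax EG therefore converges globally **if and only if $n\le2$**.

**Remark 1** (The High-Resolution Flow)**.** For fully mixed games, our theorems use the algorithm only through the expansion (9) in Appendix C. The time-$\gamma$ map of the flow $\dot z=-F+\frac\gamma2\mathrm DF\,F$ (Lu, 2022) has the same expansion. The interior convergence theorem of Anonymous (2027) thus fails for the two-player flow in almost every small perturbation of rock–paper–scissors.

## 4 UNIVERSALITY OF SOFTMAX EXTRAGRADIENT

The trajectory in Theorem 3.2(1) may be unstable. We now show that nonconvergence can survive perturbations of both the initialization and the game. Let $\mathbb B$ be the closed unit ball of $\mathbb R^m$.

**Theorem 4.1** (Universality)**.** *Let $X:\mathbb B\to\mathbb R^m$ be continuous, with $\langle X(v),v\rangle<0$ whenever $|v|=1$, and let $\varepsilon>0$. There are $n$, $\delta>0$ and a nonempty open set of fully mixed $n\times n$ games with the following property. For each of these games and every sufficiently small $\gamma$, there are a compact set $\mathcal U$ of interior policy pairs and a smooth surjection $\pi:\mathcal U\to\mathbb B$ such that:*

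1. *$\mathcal U$ does not contain the equilibrium, and $T_\gamma(\mathcal U)\subset\operatorname{int}\mathcal U$;*
2. *with $h=\delta\gamma^2$, every $z\in\mathcal U$ satisfies*
$$\big|\pi(T_\gamma z)-\pi(z)-hX(\pi(z))\big|\le\varepsilon h .$$

Seen through $\pi$, every trajectory in $\mathcal U$ is an $\varepsilon$-perturbed Euler scheme for $X$, forever. For example, take a field on $[-1,1]$ with many sinks. The theorem then gives games with a unique interior equilibrium and arbitrarily many attractors that contain no stationary point.

*Proof Sketch.* We build a Lotka–Volterra system in which the energies of predator–prey oscillators follow $X$, inside a region that every boundary velocity strictly enters. One extra species enforces the column identity in (1). We then realize the system in a game by prescribing the third moments of the singular vectors. See Appendix E. □

The construction can also capture the usual starting point.

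**Theorem 4.2** (Failure from the Uniform Initialization)**.** *There are $n$ and $c,\gamma_0>0$ such that, for each $\gamma\in(0,\gamma_0]$, some nonempty open set of fully mixed games in $[-1,1]^{n\times n}$ has the following property: the trajectory from $\theta=\phi=0$ satisfies $\mathrm{dist}(z_t)\ge c\gamma^{1/3}$ for all $t$.*

## 5 A TOY EXAMPLE

Consider
$$A=\begin{pmatrix}3&1&-4\\1&3&-4\\-2&-2&4\end{pmatrix},\qquad x^*=\big(\tfrac14,\tfrac14,\tfrac12\big),\qquad y^*=\big(\tfrac13,\tfrac13,\tfrac13\big).$$
Here $\omega=(\frac16,1)$, $\alpha_1=\beta_1=(1,-1,0)/\sqrt2$ and $\alpha_2=\beta_2=(1,1,-2)/\sqrt6$. Thus $q=0$, $p_1=0$ and $p_2\beta_{211}=-\frac1{12}$. The system $\mathrm{LV}(C,\omega^2)$ is
$$\dot I_1=I_1\Big(\frac{I_1}{384}-\frac1{36}\Big),\qquad\dot I_2=I_2\Big(-\frac{I_1}{192}-1\Big).$$
The slow mode decays below $I_1=32/3$ and grows above it. The rest point $(32/3,0)$ is hyperbolic, and so is the rest point $(384,0)$ of $\mathrm{LV}(C,\mathbf 1)$. Together with nonresonance, this is all that Appendix D.2 uses. Both conclusions of Theorem 3.2 therefore hold for this game.

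## 6 CONCLUSION

With separate logits, softmax extragradient is not globally convergent at small step sizes in almost any game with three or more active actions. Its radius of convergence tends to zero with the step size. In open sets of games it has spurious attractors with prescribed approximate dynamics.

Three questions remain open:

- Does a typical large game have a positive-measure set of nonconvergent initializations? We prove this only for open sets of games.
- Our permanent obstructions shrink with $\gamma$. What eventually happens to the trajectories that reach a constant distance?
- What happens in skew-symmetric games with separate logits? They have repeated singular values, so Theorem 3.1 does not cover them.

## A DETAILED COMPARISON WITH PRIOR WORK

**Softmax and Hidden Games.** The closest work is Anonymous (2027), from which we take the idea of tracking the inverse weights $e^{-\theta}$. Their nonconvergence examples concern the self-play flow in one game with a continuum of boundary equilibria. Ours have a unique equilibrium, which may be interior. Vlatakis-Gkaragkounis et al. (2019) prove recurrence of gradient descent–ascent for coordinatewise parametrizations, and the first integral in Appendix D.4 is of their type. Cen et al. (2024) and Sakos et al. (2023) obtain convergence by modifying the geometry or the objective.

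**Spurious Limit Sets.** Hsieh et al. (2021) construct planar objectives with spurious attractors, including a solution shielded by an unstable cycle. Grimmer et al. (2022) explain such cycles through Hopf bifurcations of high-resolution flows. Those examples have nonbilinear payoffs. Here the payoff is a generic matrix game, and the mechanism requires at least two interacting modes.

**Volume and Normal Forms.** Volume preservation in bimatrix game dynamics, and its bearing on elliptic equilibria, is discussed by Hofbauer (1996); see also Mertikopoulos et al. (2018). Amplitude equations of Lotka–Volterra type at multiple Hopf points are classical (Guckenheimer & Holmes, 1983). Our contribution is formula (1) and its consequences.

**Universality.** Andrade et al. (2021) use Lotka–Volterra embeddings to show that replicator dynamics in general-sum games approximate arbitrary systems. Theorem 4.1 concerns zero-sum games and a discrete algorithm. It needs a different embedding, one that withstands an error at every step for infinite time.

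## B DYNAMICAL SYSTEMS TOOLKIT

### B.1 Normal Forms

We use the following case of the Poincaré–Dulac theorem (Guckenheimer & Holmes, 1983, §3.3).

**Theorem B.1.** *Let $V=V_1+V_2+\cdots$ be the expansion into homogeneous terms of a real-analytic field near $0\in\mathbb C^d$. Suppose $V_1(w)=(\mathrm i\omega_kw_k)_k$ with $\omega$ nonresonant. A polynomial substitution $w+H_2(w)+H_3(w)+H_4(w)$, depending continuously on $V$, brings the field to the form*
$$\dot w_k=w_k\Big(\mathrm i\omega_k+\sum_jc_{kj}I_j\Big)+O(|w|^5),\qquad I_j=|w_j|^2/2 .$$
*Here $H_2$ is the unique quadratic solution of $\mathrm DH_2\,V_1=V_1H_2+V_2$. The cubic term consists of the monomials $w_k|w_j|^2$ in $(V_3+\mathrm DV_2\,H_2)_k$.*

Let $\mathbb E$ denote the average over all arguments $\arg w_j$. For $C=2\operatorname{Re}c$, the last sentence gives
$$I_k(CI)_k=\mathbb E\operatorname{Re}\big[\bar w_k\,(V_3+\mathrm DV_2\,H_2)_k\big].\tag{4}$$

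### B.2 Orbits Near a Hyperbolic Torus

The next lemma is a version of the Lyapunov–Perron argument that needs only continuous errors.

**Lemma B.2.** *Let $I^*$ be a hyperbolic rest point of $\mathrm{LV}(C,r)$, and let $\mathcal N\subset\mathbb C^d$ be a compact neighborhood of $\{w:I(w)=I^*\}$. There is $\epsilon>0$ with the following property. Let $\Xi$ be a nonempty metric space. Let $T_t:\mathcal N\times\Xi\to\mathbb C^d\times\Xi$ be a finite or infinite sequence of continuous maps whose first components satisfy*
$$\Big|w_k^+-e^{\mathrm i\vartheta_k}\Big(1+\frac{h_t}2(CI-r)_k\Big)w_k\Big|\le\epsilon h_t,\qquad0<h_t\le\epsilon,$$
*for some continuous real phases $\vartheta_k$. Then some orbit of the sequence never leaves $\mathcal N\times\Xi$.*

*Proof.* A finite sequence can be continued by maps with zero error, so assume it is infinite. Let $P=\operatorname{supp}I^*$. Near the torus, use as coordinates the angles $\arg w_P$ and the vector $\zeta=(I_P-I_P^*,\,w_{P^c})$. Then
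$$\zeta^+=\Theta(\mathrm{Id}+h_tM)\zeta+O\big(h_t(|\zeta|^2+\epsilon)\big),\qquad M=\mathrm{diag}(I_P^*)C_{PP}\oplus\tfrac12\mathrm{diag}\big((CI^*-r)_{P^c}\big),$$
where $\Theta$ rotates each $w_k$ with $k\notin P$.

By hyperbolicity, $\zeta$ splits into an unstable part $u$ and a stable part $v$. Choose adapted Euclidean norms, keeping the usual modulus on each $w_k$. Then $\Theta$ is an isometry of each part. For some $c>0$ and all small $h$, we have $\|\mathrm{Id}+hM\|\le1-ch$ on the stable part and $\|(\mathrm{Id}+hM)^{-1}\|\le1-ch$ on the unstable part.

Choose $\delta$, and then $\epsilon$, so small that $\{|u|,|v|\le\delta\}$ lies in $\mathcal N$ and both parts of the error are at most $c\delta h_t$ there. On this set,
$$|v^+|\le\delta,\qquad u^+=B_tu+e_t,\qquad\|B_t^{-1}\|\le1-ch_t,\qquad|e_t|\le c\delta h_t,$$
with $B_t$ and $e_t$ continuous in the state.

Let $\sigma$ collect $v$, the angles and the $\Xi$-coordinate. Fix $\sigma_0$ with $v=0$, and put $\mathbb D=\{|u|\le\delta\}$. Given a sequence $(u_t)\in\mathbb D^{\mathbb N}$, define $\sigma_{t+1}$ recursively as the $\sigma$-component of $T_t(u_t,\sigma_t)$. Set
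$$u_t'=B_t^{-1}(u_{t+1}-e_t),$$
with $B_t,e_t$ evaluated at $(u_t,\sigma_t)$. Then $|u'_t|\le(1-ch_t)(1+ch_t)\delta\le\delta$. We have defined a continuous self-map of the compact convex set $\mathbb D^{\mathbb N}$. The Schauder–Tychonoff theorem gives a fixed point, which is the required orbit. □

### B.3 Trapping Regions

A ***trap*** for a continuous field $V$ on the orthant is a nonempty compact set
$$\mathcal K=\{I\in\mathcal O:g_1(I)\le0,\dots,g_L(I)\le0\},$$
where $\mathcal O$ is relatively open, the $g_l$ are smooth, and $\mathrm Dg_l\,V<0$ on $\mathcal K\cap\{g_l=0\}$. Interiors are taken relative to the orthant.

**Lemma B.3.** *A trap for $V$ is a trap for every field sufficiently close to $V$ on $\mathcal K$. If $h>0$ and $|e|$ are sufficiently small, uniformly in $I\in\mathcal K$, then every nonnegative point $I+h(V(I)+e)$ lies in $\operatorname{int}\mathcal K$.*

*Proof.* By compactness there is $c>0$ such that, for each $l$ and each point of $\mathcal K$, either $g_l\le-c$ or $\mathrm Dg_l\,V\le-c$. Both claims follow, the second by Taylor's formula. □

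## C PROOF OF THEOREM 3.1: THE LOTKA–VOLTERRA REDUCTION

**Step 1: Separating the players.** Put $Z_x=\langle x^*,e^a\rangle$ and $Z_y=\langle y^*,e^b\rangle$. Then $x=x^*\odot e^a/Z_x$ and $y=y^*\odot e^b/Z_y$. Along $\dot z=-F(z)$,
$$\frac{d}{dt}e^{-a}=\frac{Ge^b}{Z_xZ_y}-\frac{J}{Z_x}x^*,\qquad\frac d{dt}e^{-b}=-\frac{G^\top e^a}{Z_xZ_y}+\frac J{Z_y}y^* .$$
Write $e^{-a}=\mathbf 1-\xi+\mu x^*$ and $e^{-b}=\mathbf 1-\eta+\mu'y^*$, with $\xi,\eta\in\mathbf 1^\perp$ and $\mu,\mu'\in\mathbb R$. The ranges of $G$ and $G^\top$ lie in $\mathbf 1^\perp$, so
$$Z_xZ_y\,\dot\xi=-Ge^b,\qquad Z_xZ_y\,\dot\eta=G^\top e^a .$$
Summing coordinates gives $\mu=|a|^2/2+O(|a|^3)$. Hence $\xi=a+O(|a|^2)$ is a local coordinate, and
$$e^a=\mathbf 1+\xi+\xi^2-\tfrac12|\xi|^2x^*+O(|\xi|^3).$$
The same holds for $b$ and $\eta$.

Let $V$ be the field $-Z_xZ_yF$ in the coordinates $\xi_k=\langle\xi,\alpha_k\rangle$ and $\eta_k=\langle\eta,\beta_k\rangle$. It reads
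$$\begin{aligned}\xi_k'&=-\omega_k\Big(\eta_k+\sum_{i,j}R_{k,ij}\eta_i\eta_j+O(|\eta|^3)\Big),&R_{k,ij}&=\beta_{kij}-\tfrac12q_k\delta_{ij},\\ \eta_k'&=\phantom{-}\omega_k\Big(\xi_k+\sum_{i,j}S_{k,ij}\xi_i\xi_j+O(|\xi|^3)\Big),&S_{k,ij}&=\alpha_{kij}-\tfrac12p_k\delta_{ij}.\end{aligned}\tag{5}$$
The first right-hand side depends only on $\eta$, and the second only on $\xi$. Apply Theorem B.1 in the variables $\xi_k+\mathrm i\eta_k$. This defines $w$. Steps 2 and 3 show that $C=2\operatorname{Re}c$ is the matrix (1).

**Step 2: Averaging.** Evaluate the polynomials in (4) at $\xi_k+\mathrm i\eta_k=\sqrt{2I_k}\,e^{\mathrm i\varphi_k}$. Under $\varphi\mapsto-\varphi$, the vector $\xi$ is even and $\eta$ is odd. The contribution of $V_3$ to (4) is therefore odd and averages to zero. Writing $H_2=(\hat\xi,\hat\eta)$, we are left with
$$I_k(CI)_k=2\omega_k\sum_{j,l}\mathbb E\big[S_{k,jl}\,\eta_k\xi_j\hat\xi_l-R_{k,jl}\,\xi_k\eta_j\hat\eta_l\big].\tag{6}$$

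With $\partial=\sum_k\omega_k\partial_{\varphi_k}$, the equation for $H_2$ is
$$\partial\hat\xi_l=-\omega_l\Big(\hat\eta_l+\sum_{i,j}R_{l,ij}\eta_i\eta_j\Big),\qquad\partial\hat\eta_l=\omega_l\Big(\hat\xi_l+\sum_{i,j}S_{l,ij}\xi_i\xi_j\Big).$$
We solve it one harmonic at a time. Let $\psi$ be an angle with $\partial\psi=\Omega$, and set
$$\rho_l(\Omega)=\frac{\omega_l\Omega}{\Omega^2-\omega_l^2}.$$
Substitution shows that a term $\cos\psi$ in the $R$-sum contributes
$$(\hat\xi_l,\hat\eta_l)=\Big(-\rho_l(\Omega)\sin\psi,\ \frac{\omega_l^2}{\Omega^2-\omega_l^2}\cos\psi\Big),$$
while a term $\cos\psi$ in the $S$-sum contributes
$$(\hat\xi_l,\hat\eta_l)=\Big(\frac{\omega_l^2}{\Omega^2-\omega_l^2}\cos\psi,\ \rho_l(\Omega)\sin\psi\Big).$$

Put $\psi_{ij}^\pm=\varphi_i\pm\varphi_j$ and $\rho^\pm_{l,ij}=\rho_l(\omega_i\pm\omega_j)$. Nonresonance makes the denominators nonzero. We have
$$\frac{\xi_i\xi_j}{\sqrt{I_iI_j}}=\cos\psi_{ij}^-+\cos\psi_{ij}^+,\qquad\frac{\eta_i\eta_j}{\sqrt{I_iI_j}}=\cos\psi_{ij}^--\cos\psi_{ij}^+,\qquad\frac{\eta_i\xi_j}{\sqrt{I_iI_j}}=\sin\psi_{ij}^++\sin\psi_{ij}^- .$$
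Only the odd parts of $\hat\xi_l$ and $\hat\eta_l$ contribute to (6). They are
$$\begin{aligned}\hat\xi_l^{\rm odd}&=\sum_{i,j}R_{l,ij}\sqrt{I_iI_j}\,\big(\rho^+_{l,ij}\sin\psi_{ij}^+-\rho^-_{l,ij}\sin\psi_{ij}^-\big),\\ \hat\eta_l^{\rm odd}&=\sum_{i,j}S_{l,ij}\sqrt{I_iI_j}\,\big(\rho^+_{l,ij}\sin\psi_{ij}^++\rho^-_{l,ij}\sin\psi_{ij}^-\big).\end{aligned}$$
In (6), orthogonality of the sines retains only the ordered pairs $(k,j)$ and $(j,k)$ from these sums. They contribute equally, and they coincide when $j=k$. Hence
$$C_{kj}=(2-\delta_{kj})\,\omega_k\sum_l\big(S_{k,jl}R_{l,kj}-R_{k,jl}S_{l,kj}\big)\big(\rho^+_{l,kj}-\rho^-_{l,kj}\big).\tag{7}$$

**Step 3: Evaluating the sum.** Put $W_{kj}=p_k\beta_{kjj}-q_k\alpha_{kjj}$. The tensors $\alpha_{kij}$ and $\beta_{kij}$ are symmetric, so their products cancel in (7).

For $k\ne j$, the first factor in the sum is $-\frac12\delta_{jl}W_{kj}$. At $l=j$ the second factor is
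$$\frac{\omega_j}{\omega_k}\Big(\frac{\omega_k+\omega_j}{\omega_k+2\omega_j}-\frac{\omega_k-\omega_j}{\omega_k-2\omega_j}\Big)=-\frac{2\omega_j^2}{\omega_k^2-4\omega_j^2}.$$
This gives the off-diagonal entries in (1).

For $k=j$, the first factor is zero at $l=j$ and equals $\frac12W_{lj}$ otherwise. The second factor is $\rho_l(2\omega_j)$. Therefore
$$C_{jj}=\sum_{l\ne j}\frac{\omega_l\omega_j^2}{4\omega_j^2-\omega_l^2}W_{lj}=-\frac12\sum_{l\ne j}C_{lj}.\tag{8}$$

**Step 4: The discrete step.** Identify $z$ with $(a,b)$, and let $L=\mathrm DF(0)$. Taylor expansion gives
$$T_\gamma(z)=z-\gamma F(z)+\gamma^2L^2z+O(\gamma^2|z|^2+\gamma^3|z|).\tag{9}$$
The operator $L^2$ multiplies mode $k$ by $-\omega_k^2$. The field $-F$ equals $\Lambda V$, where $\Lambda=1/(Z_xZ_y)=1+O(|w|)$ is real. The step has length $O(\gamma|z|)$, so changing coordinates adds an error $O(\gamma^2|z|^2)$. Thus
$$w_k^+=m_kw_k+O(\gamma|w|^5+\gamma^2|w|^2+\gamma^3|w|),\qquad m_k=1+\gamma\Lambda\big(\mathrm i\omega_k+(cI)_k\big)-\gamma^2\omega_k^2 .$$
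Moreover,
$$|m_k|^2=1+\gamma\Lambda(CI)_k-\gamma^2\omega_k^2+O(\gamma^2|w|+\gamma^4),$$
and $\Lambda(CI)_k=(CI)_k+O(\|C\||w|^3)$. Taking $\vartheta_k=\arg m_k$ proves (2), and taking squared moduli proves (3).

The singular values are simple, so all the coordinate changes vary continuously with $A$, together with their derivatives. The estimates are therefore locally uniform. □

## D PROOFS FOR SECTION 3.2

### D.1 Generic Games Have a Hyperbolic Rest Point

**Regularity.** Every game has an equilibrium at which all unused actions are strictly worse (Goldman & Tucker, 1956). Let $A'$ be the submatrix on its supports. Both $[A'\ \ \mathbf 1]$ and $[A'^\top\ \ \mathbf 1]$ have nontrivial kernels. For almost every $A$, all matrices of this form have full rank. Then $A'$ is square and both kernels are lines. This gives uniqueness of the equilibrium and $\operatorname{rank}G=n-1$.

Fully mixed $n\times n$ games of value $v$ are parametrized by
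$$(v,x^*,y^*,G)\longmapsto v\mathbf 1\mathbf 1^\top+\mathrm{diag}(x^*)^{-1}G\,\mathrm{diag}(y^*)^{-1}.\tag{10}$$
This is a smooth injection from an open subset of an $n^2$-dimensional affine space into $\mathbb R^{n\times n}$. It sends null sets to null sets and open sets to open sets. A regular game restricts to a fully mixed game on its supports, and there are finitely many possible supports. It therefore suffices to establish generic properties in the parameters (10).

**Lemma D.1.** *Let $n\ge3$. For almost every $(x^*,y^*,G)$, the game is nonresonant, $C$ is invertible, and each of $\mathrm{LV}(C,\omega^2)$ and $\mathrm{LV}(C,\mathbf 1)$ has a nonzero hyperbolic rest point.*

*Proof.* **Step 1: Fixing $G$.** Almost every $G$ is nonresonant. Almost every $G$ also has $\beta_{kjj}\ne0$ for all $k\ne j$. Indeed, for Gaussian $G$ the basis $(\beta_k)$ is Haar distributed, up to signs. Almost surely $\beta_j$ takes at least three values, so $\beta_j^2\notin\operatorname{span}(\mathbf 1,\beta_j)$. Given $\beta_j$, the vector $\beta_k$ is uniform on the unit sphere of $\{\mathbf 1,\beta_j\}^\perp$, and the claim follows.

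Fix such a $G$, and let $r$ be $\omega^2$ or $\mathbf 1$. The vector $(p,q)$ is an affine coordinate for $(x^*,y^*)$, and $C$ is linear in it. By Fubini's theorem, it suffices to treat almost every $(p,q)\in\mathbb R^{2d}$.

**Step 2: Hyperbolicity.** Let $P\subseteq[d]$ be nonempty. When $C_{PP}$ is invertible, the only possible rest point with support $P$ is the vector $I^P$ equal to $C_{PP}^{-1}r_P$ on $P$ and zero elsewhere. The spectrum of its Jacobian consists of the eigenvalues $\mu_i$ of $C_{PP}\,\mathrm{diag}(I^P_P)$ and the numbers $(CI^P-r)_k$ for $k\notin P$. The quantity
$$\mathcal R_P=\prod_{i\le j}(\mu_i+\mu_j)\prod_{k\notin P}(CI^P-r)_k$$
is a rational function of $(p,q)$. If it is nonzero, the Jacobian is hyperbolic. We exhibit one point at which $C_{PP}$ is invertible and $\mathcal R_P\ne0$. Take $q=0$, so that each off-diagonal entry $C_{kj}$ is a nonzero multiple of $p_k$.

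If $P\ne[d]$, choose $l\notin P$ and $p=e_l$. Then $C_{PP}$ is diagonal and invertible, and the $\mu_i$ are the positive numbers $r_j$, $j\in P$. The other factors are $-r_l-2\sum_{j\in P}r_j$ for $k=l$, and $-r_k$ for the remaining $k$. None vanishes.

If $P=[d]$, take $p=e_1+\epsilon e_2$ with $\epsilon\ne0$ small. All $C_{jj}$ are nonzero. Divide column $j$ by $-C_{jj}$ to obtain a matrix $\hat C$. The $\mu_i$ are the eigenvalues of $\hat C\,\mathrm{diag}(u)$, where $\hat Cu=r$.

As $\epsilon\to0$, the matrix $\hat C$ tends to the invertible matrix with $-1$ on the diagonal, $2$ in position $(2,1)$ and in the positions $(1,j)$ for $j\ge2$, and zeros elsewhere. In the limit $u_j=-r_j$ for $j\ge3$, and
$$-u_1+2u_2=r_1':=r_1+2\sum_{j\ge3}r_j,\qquad2u_1-u_2=r_2 .$$
Thus $u_1,u_2>0$ and $u_1+u_2=r_1'+r_2$. The limiting eigenvalues are the $r_j$ with $j\ge3$, together with those of
$$\begin{pmatrix}-u_1&2u_2\\2u_1&-u_2\end{pmatrix}.$$
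This block has negative determinant and trace $-(r_1'+r_2)$. So all eigenvalues are positive except one, which is negative and has strictly larger modulus than all the others. Hence $\mathcal R_P\ne0$ for small $\epsilon$.

It follows that, for almost every $(p,q)$, every $C_{PP}$ is invertible and every nonzero rest point is hyperbolic. In particular, $C$ is invertible and all $C_{jj}\ne0$.

**Step 3: Existence.** If some $C_{jj}>0$, then $(r_j/C_{jj})e_j$ is a rest point. Otherwise all $C_{jj}<0$. Every finite symmetric game has a symmetric equilibrium (Nash, 1951). Applied to the payoff matrix $(C_{kj}/r_k)$, this gives $u\in\Delta_d$ and $\nu\in\mathbb R$ with $Cu\le\nu r$, with equality on $\operatorname{supp}u$. By (8),
$$\nu\sum_kr_k\ge\sum_k(Cu)_k=-\sum_jC_{jj}u_j>0 .$$
Hence $u/\nu$ is a nonzero rest point in the orthant. □

### D.2 Proof of Theorem 3.2

Let $A$ be regular, and suppose the game on its supports satisfies the conclusion of Lemma D.1.

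**Step 1: Unused actions.** For each unused action, let $\chi_i$ be the exponential of the difference between its logit and the mean of that player's used logits. Then $(w,\chi)$ are coordinates near the equilibrium, and $\mathrm{dist}$ is comparable to $|w|+|\chi|$. Let $\Xi$ be the set where all $\chi_i\in(0,\gamma^2]$. It is a single point if no action is unused.

Suppose $|w|$ and $\gamma$ are small and $\chi\in\Xi$. At the extrapolated point, each unused action is still strictly worse than that player's policy, so its logit decreases. Logit sums are conserved, so the mean used logit does not decrease. Hence $\chi^+\in\Xi$.

The increment of $(a,b)$, divided by $\gamma$, is smooth in $(a,b,\chi,\gamma)$ up to $\chi=0$. At $\chi=0$ it equals the corresponding increment in the game on the supports. So (2) holds with an additional error $O(\gamma^3)$.

**Step 2: A nonconvergent trajectory.** Put $\hat w=w/\sqrt\gamma$ and $\hat I=I/\gamma$. On bounded sets of $\hat w$,
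$$\hat w_k^+=e^{\mathrm i\vartheta_k}\Big(1+\frac{\gamma^2}2(C\hat I-\omega^2)_k\Big)\hat w_k+O(\gamma^{5/2}).$$
Take a nonzero hyperbolic rest point of $\mathrm{LV}(C,\omega^2)$, and a compact neighborhood $\mathcal N$ of its torus with $0\notin\mathcal N$. For small $\gamma$, Lemma B.2 applies with $h_t=\gamma^2$. It gives a trajectory with $w_t\in\sqrt\gamma\,\mathcal N$ for all $t$. This proves part 1.

**Step 3: An escaping trajectory.** Let $M$ be a large constant and $\gamma<M^{-2}$. Define
$$s_0=M\gamma,\qquad h_t=\gamma s_t,\qquad s_{t+1}=s_t(1+h_t),$$
up to the first time $t_1$ with $s_{t_1}\ge1/M$. Since $1/s_{t+1}\le1/s_t-\gamma/2$, we have $t_1\le2/(M\gamma^2)$.

At time $t$, put $\hat w=w/\sqrt{s_t}$ and $\hat I=I/s_t$. For $t<t_1$ and bounded $\hat w$, equation (2) and Step 1 give
$$\hat w_k^+=e^{\mathrm i\vartheta_k}\Big(1+\frac{h_t}2(C\hat I-\mathbf 1)_k\Big)\hat w_k+O\Big(h_t\Big(\sqrt{s_t}+\frac\gamma{s_t}\Big)\Big).$$
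The term $-\mathbf 1$ comes from the rescaling factor $(1+h_t)^{-1/2}$. The error is $O(h_tM^{-1/2})$.

For large $M$, Lemma B.2 applies to a nonzero hyperbolic rest point of $\mathrm{LV}(C,\mathbf 1)$. It gives a trajectory on which $|w_t|$ is comparable to $\sqrt{s_t}$ for all $t\le t_1$. Taking $t=0$ and $t=t_1$ proves part 2. □

### D.3 Proof of Theorem 3.3

**Part 1.** If $|w|^2\le c'\gamma$, with $c'$ and $\gamma$ small, summing (3) gives
$$|w^+|^2\le\Big(1-\tfrac12\gamma^2\min_k\omega_k^2\Big)|w|^2 .$$
This proves convergence at the stated rate. Theorem 3.2(1) gives the matching upper bound on the radius.

**Part 2.** We first show that almost every forward orbit of $\dot I=I\odot CI$ is unbounded. By (8), its divergence is $\sum_k(CI)_k+\sum_kC_{kk}I_k=0$. The points of the open orthant whose forward orbits stay in a fixed ball form a forward-invariant set of finite volume. By Poincaré's recurrence theorem, almost all of them are recurrent.

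On the other hand, $C$ is invertible, so we can solve $C^\top u=\mathbf 1$. Then
$$\frac d{dt}\sum_ku_k\log I_k=\sum_jI_j>0 .$$
No point of the open orthant is recurrent, so the set above is null.

Now write the initial policy pair as $(x^*,y^*)+\varrho\zeta$, with $\zeta$ in the unit ball of $\mathbf 1^\perp\times\mathbf 1^\perp$. As $\varrho\to0$, the vector $w_0/\varrho$ tends to an invertible linear image of $\zeta$. By (3), on bounded sets $I/\varrho^2$ follows the Euler scheme for $\dot I=I\odot CI$ with step $\gamma\varrho^2$ and velocity error $O(\varrho+\gamma/\varrho^2)$. By Grönwall's inequality, it converges to the exact solution on every compact interval of existence.

For almost every $\zeta$, that solution is unbounded. So the trajectory leaves $\{\mathrm{dist}\le R\varrho\}$ once $\varrho$ and $\gamma/\varrho^2$ are small enough. Dominated convergence finishes the proof. □

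### D.4 Proof of Proposition 3.4

In this proof, let $z=(a,b)=(\theta_1-\theta_2,\phi_1-\phi_2)$, and let $\sigma$ be the logistic function. Then $J=\kappa(\sigma(a)-x_1^*)(\sigma(b)-y_1^*)$ with $\kappa\ne0$. The algorithm is $\bar z=z+\gamma V(z)$, $z^+=z+\gamma V(\bar z)$, where
$$V(z)=2\kappa\big(-\sigma'(a)(\sigma(b)-y_1^*),\ \sigma'(b)(\sigma(a)-x_1^*)\big).$$
Define $H(z)=H_1(a)+H_2(b)$ by $H_1'=(\sigma-x_1^*)/\sigma'$ and $H_2'=(\sigma-y_1^*)/\sigma'$. Then $\langle\nabla H,V\rangle=0$. The function $H_1''=x_2^*e^a+x_1^*e^{-a}$ is comparable to $1/\sigma'(a)$, and likewise for $H_2$. So $H$ is strongly convex, and its Hessian is uniformly comparable to the form
$$\|v\|_z^2=v_1^2/\sigma'(a)+v_2^2/\sigma'(b).$$

Since $|\sigma''|\le\sigma'$, these norms are uniformly comparable at points within unit distance of each other. As $V$ is bounded, this covers the convex hull of $z,\bar z,z^+$ for small $\gamma$. The diagonal entries of $\mathrm DV$ are bounded, and its off-diagonal entries are $O(\sigma'(a)\sigma'(b))$. Hence $\mathrm DV$ is uniformly bounded in these norms, and
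$$\|z^+-\bar z\|_z=O(\gamma)\,\|\bar z-z\|_z .$$

We finish with the three-point argument of Nemirovski (2004). Let $D_H$ be the Bregman divergence of $H$. Since $z^+-z$ is orthogonal to $\nabla H(\bar z)$,
$$H(z^+)-H(z)=D_H(z^+,\bar z)-D_H(z,\bar z)\le-c\gamma^2\|V(z)\|_z^2$$
for small $\gamma$, uniformly in $z$. Every trajectory is therefore bounded and satisfies $V(z_t)\to0$. The equilibrium is the only zero of $V$. □

## E PROOFS FOR SECTION 4

Fix $X$. Decrease $\varepsilon$, if necessary, so that $\langle X(v),v\rangle<-\varepsilon$ for $|v|=1$. We say that a field $V$ on an orthant ***emulates*** $X$ if there are a trap $\mathcal K$ with $0\notin\mathcal K$, a smooth map $\pi$ with $\pi(\mathcal K)=\mathbb B$, and $\delta>0$ such that
$$|\mathrm D\pi\,V-\delta\,X\circ\pi|<\varepsilon\delta\qquad\text{on }\mathcal K.\tag{11}$$
This property survives uniformly small changes of $V$ on $\mathcal K$.

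### E.1 A Robust Lotka–Volterra Embedding

**Lemma E.1.** *Some system $\mathrm{LV}(B,r)$ emulates $X$, where $r>0$, the numbers $\sqrt{r_k}$ are rationally independent, and $B_{jj}=-\frac12\sum_{k\ne j}B_{kj}$ for all $j$.*

*Proof.* **Step 1: Oscillators.** For $Y=(P,Q)\in\mathbb R^{2m}$, put $\mathcal J(P,Q)=(Q,-P)$ and
$$E_i(Y)=e^{P_i}-P_i+e^{Q_i}-Q_i-4 .$$
Then $\mathrm DE(Y)\,\mathcal J(e^Y-\mathbf 1)=0$. The map $E$ is proper, has range $[-2,\infty)^m$, and is a submersion over $(-2,\infty)^m$. Let $\mathcal K_0=\{|E|\le1\}$ and $\mathcal K_1=\{|E|\le\frac32\}$. On $\mathcal K_0$, the matrix
$$\Gamma(Y)=\mathrm DE(Y)\,\mathcal J\,\mathrm{diag}(e^Y)$$
has full row rank. So $\Gamma\Psi=X\circ E$ has a continuous solution $\Psi$ there.

Consider the functions $\log\ell(u)$, where $\ell$ is affine and positive on the compact set $e^{\mathcal K_1}$. Their closed span contains the constants and the functions $\log(1+\tau\langle v,u\rangle)$ for small $|\tau|$. Differentiating repeatedly in $\tau$ at zero shows that it contains every power $\langle v,u\rangle^j$, hence every polynomial. By the Weierstrass theorem, we may therefore choose a finite sum
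$$\Psi(Y)=\sum_lc_l\log\ell_l(e^Y),\quad c_l\in\mathbb R^{2m},\qquad\text{with}\qquad|\Gamma\Psi-X\circ E|<\varepsilon/2\ \text{ on }\mathcal K_0 .$$

**Step 2: Fast species.** Consider the following Lotka–Volterra system in the populations $e^Y$ and $N_l$:
$$\frac d{dt}\log N_l=\frac{\ell_l(e^Y)-N_l}\delta,\qquad\dot Y=\mathcal J(e^Y-\mathbf 1)+\sum_lc_l\big(\ell_l(e^Y)-N_l\big).$$
Set
$$\tilde Y=Y-\delta\sum_lc_l\log N_l,\qquad f_l=\log N_l-\log\ell_l(e^{\tilde Y}).$$
These are smooth coordinates where $\tilde Y\in\operatorname{int}\mathcal K_1$. They satisfy the exact identities
$$\dot{\tilde Y}=\mathcal J(e^Y-\mathbf 1),\qquad Y=\tilde Y+\delta\Psi(\tilde Y)+\delta\sum_lc_lf_l .$$
On $\mathcal K=\{\tilde Y\in\mathcal K_0,\ |f_l|\le\sqrt\delta\text{ for all }l\}$, Taylor expansion gives
$$\delta\dot f_l=\ell_l(e^{\tilde Y})(1-e^{f_l})+O(\delta),\qquad\frac d{dt}E(\tilde Y)=\delta\big(\Gamma\Psi(\tilde Y)+O(\sqrt\delta)\big).$$
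Fix $\delta$ small. The first formula shows that the field points strictly inward on the faces $|f_l|=\sqrt\delta$. The second gives (11) for $\pi=E(\tilde Y)$, and hence strict inwardness on $|\pi|=1$. So this system emulates $X$.

**Step 3: Making $r$ positive.** Add two species with
$$\frac d{dt}\log U_1=-1+2U_1-U_2,\qquad\frac d{dt}\log U_2=-9+12U_1-3U_2 .$$
At their rest point $(1,1)$, the Jacobian has trace $-1$ and determinant $6$. The rest point therefore has arbitrarily small elliptical traps. In each earlier growth rate, replace the constant term $g$ by $-1+(g+1)U_1$. On the product of $\mathcal K$ with a small ellipse, this change is as small as we wish. Emulation persists, and all constant terms are now negative.

**Step 4: The column identity.** Add one last species that affects no growth rate, so that its column of $B$ is zero. Choose its row to make $B_{jj}=-\frac12\sum_{k\ne j}B_{kj}$ for every $j$. Choose its entry of $r$ so large that its growth rate is negative on the trap, and multiply the trap by $[0,1]$. Finally, perturb $r$ slightly to obtain rational independence. □

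### E.2 Realizing the System in a Game

Let $(B,r)$ be as in Lemma E.1, with $N$ species and trap $\mathcal K$. Choose $I^0\in\operatorname{int}\mathcal K$ with positive coordinates, and put $\omega_k=\sqrt{r_k}$. Let $\tau$ be a symmetric $3$-tensor on $\mathbb R^N$ with
$$\tau_{kjj}=\frac{\omega_k^2-4\omega_j^2}{2\omega_k\omega_j^2\sqrt{I_k^0}}\,B_{kj}\qquad(k\ne j).$$

Write $\tau$ as a finite sum of cubes $v^{\otimes3}$. For each cube, list the three vectors $2v,-v,-v$. The resulting list has sum zero and sum of cubes $6\tau$. Append pairs $\pm v$ until the sum of the matrices $vv^\top$ equals $\sigma^2\mathrm{Id}$ for some $\sigma>0$. This does not change the odd moments.

Let $n$ be the length of the list. Use its vectors, divided by $\sigma$, as the rows of an $n\times N$ matrix. The columns $\beta_1,\dots,\beta_N$ are orthonormal and lie in $\mathbf 1^\perp$. They satisfy $\beta_{kjj}=\lambda\tau_{kjj}$ with $\lambda=6/\sigma^3$.

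Complete them to an orthonormal basis of $\mathbf 1^\perp$, and set $\alpha_k=\beta_k$. Choose the remaining $\omega_k>0$ so that all frequencies are rationally independent. This defines $G$. For small $\kappa\ge0$, let $A_\kappa$ be the game (10) with value zero and
$$x^*=\frac{\mathbf 1}n+\kappa\sum_{k\le N}\sqrt{I^0_k}\,\alpha_k,\qquad y^*=\frac{\mathbf 1}n .$$
Then $q=0$, while $p_k=\kappa\sqrt{I_k^0}$ for $k\le N$ and $p_k=0$ for $k>N$. By (1),
$$C=\kappa\lambda\hat B,\qquad\hat B=\begin{pmatrix}B&*\\0&*\end{pmatrix},$$
where $\hat B$ does not depend on $\kappa$.

On $\mathcal K\times\{0\}$, each added mode of $\mathrm{LV}(\hat B,\omega^2)$ has growth rate $-\omega_k^2<0$. For small $\epsilon'>0$, this system therefore emulates $X$ on the trap $\hat{\mathcal K}=\mathcal K\times[0,\epsilon']^{d-N}$.

For $\kappa>0$, put $\hat I=\kappa\lambda I/\gamma$. On the set $\mathcal U=\{z:\hat I(z)\in\hat{\mathcal K}\}$, equation (3) becomes
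$$\hat I^+=\hat I+\gamma^2\Big[\hat I\odot\Big(\frac{C}{\kappa\lambda}\hat I-\omega^2\Big)+O(\mathcal E/\gamma)\Big].\tag{12}$$

### E.3 Proof of Theorem 4.1

Fix a small $\kappa>0$. Every game near $A_\kappa$ is fully mixed and nonresonant, and $(C,\omega)$ depends continuously on the game. So, on an open set of games, $\mathrm{LV}(C/(\kappa\lambda),\omega^2)$ emulates $X$ with the same $\hat{\mathcal K}$, $\pi$ and $\delta$.

For such a game and small $\gamma$, the set $\mathcal U$ is compact, and $|w|=\Theta(\sqrt\gamma)$ on it. Hence $\mathcal E/\gamma=O(\sqrt\gamma)$. Lemma B.3 and (12) give $T_\gamma(\mathcal U)\subset\operatorname{int}\mathcal U$. The map $\hat I$ sends $\mathcal U$ onto $\hat{\mathcal K}$, so $\pi\circ\hat I$ sends it onto $\mathbb B$. Part 2 follows for this map from (11), (12) and Taylor's formula. □

### E.4 Proof of Theorem 4.2

Carry out the construction for $X(v)=-v$ on $[-1,1]$. This time let $\kappa$ depend on $\gamma$ through
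$$\kappa^3=\frac{2\gamma}{\lambda n^2}.$$
As $\gamma\to0$, the games $A_\kappa$ tend to the fully mixed nonresonant game $A_0$, so the constants in Theorem 3.1 are uniform. On $\mathcal U$ we have $|w|=\Theta(\gamma^{1/3})$, and $\|C\|=O(\gamma^{1/3})$. Thus $\mathcal E/\gamma=O(\gamma^{1/3})$, and again $T_\gamma(\mathcal U)\subset\operatorname{int}\mathcal U$ for small $\gamma$.

At $\theta=\phi=0$, we have $b=0$ and
$$a=-\Pi\log x^*=-n\kappa\sum_{k\le N}\sqrt{I_k^0}\,\alpha_k+O(\kappa^2).$$
Hence $I=\frac12n^2\kappa^2(I^0,0)+O(\kappa^3)$. By the choice of $\kappa$, this means $\hat I=(I^0,0)+O(\kappa)$, which lies in $\hat{\mathcal K}$ for small $\gamma$. The trajectory from zero logits therefore stays in $\mathcal U$, where $\mathrm{dist}\ge2c\gamma^{1/3}$ for a constant $c>0$.

Now fix $\gamma$ and the compact set $\mathcal U$. The inclusion $T_\gamma(\mathcal U)\subset\operatorname{int}\mathcal U$, and the bound $\mathrm{dist}>c\gamma^{1/3}$ on $\mathcal U$, are open conditions on the game.

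Finally, the entries of $A_\kappa$ are smaller in modulus than a constant $L$. Replacing $(A,\gamma)$ by $(A/L,L\gamma)$ leaves the algorithm unchanged and places the games in $[-1,1]^{n\times n}$. □
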